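# A Short Proof of Rate Optimality for Trigonometric Series Estimators in Noisy Abel-Type Equations

Claude

*Autonomous unpublished manuscript*

Garza, Hall, and Ruymgaart showed that a truncated sine expansion recovers the input of a noisy Abel equation at the minimax rate for mean integrated squared error. A short, self-contained proof of their theorem is given. The index $0<\alpha<1$ is known, the design is random and uniform, the errors are centered with finite variance, and the $k$th sine coefficient of the input is bounded by $\lambda_k\asymp k^{-\nu}$. For the lower bound the errors have a continuously differentiable density with finite Fisher information. The argument consists of a beta integral, a change of variable, and a comparison of inputs that differ in one sign. It uses neither the regularity theory of Abel equations nor a general minimax theorem, and it covers $\nu>1/2$, where $\nu>1$ was assumed before. Under the same approximation condition on the input, the wavelet rates of the original paper follow in a similar way: for the Haar function when $\alpha>1/2$, and for compactly supported $C^1$ scaling functions at every index.

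## 1. INTRODUCTION

When the output of an integral operator is observed with error, recovery of the input calls for regularization, and one would like to know whether a given procedure has the best possible order of accuracy. Convergence rates for penalized least squares were studied by Wahba [14] and Nychka and Cox [12]. Donoho [3] obtained minimax rates for homogeneous operators, fractional integration among them, by means of wavelets and vaguelettes.

Garza, Hall, and Ruymgaart [6] expand the input in an orthonormal system and estimate each coefficient by a sample mean, with weights obtained by applying the adjoint of the inverse operator to a basis element. A deterministic relative of this idea is the linear functional strategy of Anderssen [1]. The main result of [6], consisting of Theorems 3.1 and 3.2 there, concerns a system of sines and inputs with polynomially bounded coefficients. It says that, for errors with a smooth density, finite variance, and finite Fisher information, the mean integrated squared error (MISE) has the optimal order for every Abel operator. Hall, Paige, and Ruymgaart [8] went on to treat discontinuous inputs.

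Besides a bias-variance calculation, which we keep, the proof in [6] has three parts. The coefficient formula is deduced from three results on regularity and inversion in Hackbusch [7]. The action of the operators on sines is estimated by cutting the integrals at the zeros of the integrand and distinguishing cases. The lower bound is an application of a general theorem of van Trees type, due to van Rooij and Ruymgaart [13]; see Munk and Ruymgaart [11] for another use of that approach in regression.

Each part can be replaced by a few lines. First, the Abel equation need not be solved at all. It is enough to check that the weights satisfy the adjoint equation, which is a beta integral and requires no smoothness of the input or the output. Second, a change of variable reduces both operator estimates to the boundedness of one function. Third, the lower bound follows by averaging over finitely many trigonometric polynomials, with the variance of a sum of independent variables as the only probabilistic estimate. No prior density or information inequality enters.

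These devices are classical, and the contribution of this note is the short proof that they give together. The beta integral is Abel's, and the oscillatory integral is standard in asymptotic analysis (see Erdélyi [5]). The comparison of two inputs is due to Le Cam [10] and its averaging over a cube to Assouad [2]. Bounding the distance between two laws by Fisher information is familiar from Ibragimov and Has'minskii [9], and the coordinatewise treatment of hyperrectangles from Donoho, Liu, and MacGibbon [4]. We prove what we use of these ideas and assume no result from the references.

Section 2 contains the model and two analytical facts. The main result is proved in Section 3. In Section 4, which is not needed for the main result, the wavelet theorems of [6] are obtained by the same method.

## 2. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2=L^2([0,1])$, $\|\cdot\|_\infty$ for the supremum norm, and $D$ for differentiation. For $0<\beta<1$ and $0\le x\le1$, let

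$$
(K_\beta f)(x):=\frac1{\Gamma(\beta)}\int_0^x\frac{f(y)}{(x-y)^\beta}\,dy,\qquad
(K_\beta^*f)(x):=\frac1{\Gamma(\beta)}\int_x^1\frac{f(y)}{(y-x)^\beta}\,dy, \tag{2.1}
$$

with the normalization of [6]. These are convolutions with an integrable kernel. By Young's inequality they are bounded on $L^2$ and on $L^\infty$ for every $0<\beta<1$, and by Fubini's theorem they are adjoint to each other.

Fix $0<\alpha<1$. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, where

$$
Y=(K_\alpha f)(X)+\varepsilon. \tag{2.2}
$$

Here $f\in L^2$ is unknown, $X$ is uniform on $[0,1]$, and $\varepsilon$ is independent of $X$ with mean $0$ and variance $0<\sigma^2<\infty$. The letters $c$ and $C$ stand for positive finite constants. They may depend on $\alpha$, the error law, the orthonormal system, and the class of inputs, but not on the sample size, the indices, or the particular input. For positive sequences, $a_k\asymp b_k$ means $c\le a_k/b_k\le C$.

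**Theorem 2.1.** *Let $e\in C^1([0,1])$ satisfy $e(1)=0$, and put $u:=-K_{1-\alpha}^*De$. Then $K_\alpha^*u=e$, and hence*

$$
\mathbb E\,Yu(X)=\langle K_\alpha f,u\rangle=\langle f,e\rangle\quad\text{for every } f\in L^2. \tag{2.3}
$$

**Proof.** For $x<z$, the substitution $y=x+s(z-x)$ gives the beta integral

$$
\int_x^z(y-x)^{-\alpha}(z-y)^{\alpha-1}\,dy=\Gamma(1-\alpha)\Gamma(\alpha). \tag{2.4}
$$

Since $e'$ is bounded, we may change the order of integration in $K_\alpha^*K_{1-\alpha}^*e'$. By (2.4), the result is $(K_\alpha^*u)(x)=-\int_x^1e'(z)\,dz=e(x)$. ∎

The orthonormal system of [6] and the associated weights are

$$
e_k(x):=\sqrt2\,\sin k(-\pi+2\pi x),\qquad u_k:=-K_{1-\alpha}^*De_k,\qquad k\in\mathbb N. \tag{2.5}
$$

Each $e_k$ vanishes at $1$, so Theorem 2.1 applies to it.

**Theorem 2.2.** *For all $k\in\mathbb N$,*

$$
\|K_\alpha e_k\|_\infty\le Ck^{\alpha-1},\qquad \|u_k\|_\infty\le Ck^{1-\alpha}. \tag{2.6}
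$$

**Proof.** For $0<\beta<1$, the function $F_\beta(z):=\int_0^zs^{-\beta}\exp(is)\,ds$ is bounded on $[0,\infty)$. Indeed, the range $s\le1$ contributes at most $1/(1-\beta)$ in modulus. For $z>1$, integration by parts bounds the rest by $1+z^{-\beta}+\int_1^z\beta s^{-\beta-1}ds=2$. Substituting $s=2\pi kt$, we obtain

$$
\Big|\int_0^zt^{-\beta}\exp(2\pi ikt)\,dt\Big|=(2\pi k)^{\beta-1}|F_\beta(2\pi kz)|\le Ck^{\beta-1},\qquad z\ge0. \tag{2.7}
$$

Up to constant factors, $(K_\alpha e_k)(x)$ and $u_k(x)$ equal

$$
\int_0^xt^{-\alpha}e_k(x-t)\,dt\qquad\text{and}\qquad\int_0^{1-x}t^{\alpha-1}e_k'(x+t)\,dt.
$$

As functions of $t$, both $e_k(x-t)$ and $e_k'(x+t)/(2\pi k)$ have the form $\operatorname{Re}\{A\exp(2\pi ikt)\}$ with $|A|=\sqrt2$. Now apply (2.7) with $\beta=\alpha$ and $\beta=1-\alpha$, respectively. ∎

## 3. OPTIMAL ERROR RATE FOR THE TRIGONOMETRIC ESTIMATOR

The input ranges over the class

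$$
\mathcal F_\lambda:=\Big\{f=\sum_{k=1}^\infty f_ke_k:\ |f_k|\le\lambda_k\Big\},\qquad\lambda_k\asymp k^{-\nu},\quad\nu>\tfrac12, \tag{3.1}
$$

which is a bounded subset of $L^2$. The estimator of [6] is

$$
\hat f:=\sum_{k=1}^N\hat f_ke_k,\qquad\hat f_k:=\frac1n\sum_{i=1}^nY_iu_k(X_i). \tag{3.2}
$$

The truncation level and the rate are described by

$$
N_n:=n^{1/(2(1+\nu-\alpha))},\qquad
\rho_n:=n^{-(2\nu-1)/(2(1+\nu-\alpha))}=N_n^{1-2\nu}=\frac{N_n^{3-2\alpha}}n. \tag{3.3}
$$

**Theorem 3.1.** *In model (2.2), with $\mathcal F_\lambda$ as in (3.1) and $N\asymp N_n$,*

$$
\sup_{f\in\mathcal F_\lambda}\mathbb E\|\hat f-f\|^2\le C\rho_n. \tag{3.4}
$$

**Proof.** By (2.3), $\hat f_k$ is unbiased for $f_k$. On $\mathcal F_\lambda$ we have $\mathbb EY^2=\|K_\alpha f\|^2+\sigma^2\le C$, so (2.6) gives $\operatorname{var}\hat f_k\le\|u_k\|_\infty^2\,\mathbb EY^2/n\le Ck^{2-2\alpha}/n$. Therefore

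$$
\mathbb E\|\hat f-f\|^2=\sum_{k\le N}\operatorname{var}\hat f_k+\sum_{k>N}f_k^2\le C\Big(\frac{N^{3-2\alpha}}n+N^{1-2\nu}\Big),
$$

and both terms are of order $\rho_n$. ∎

For the lower bound we assume, as in [6], that $\varepsilon$ has a continuously differentiable density $\psi$ with

$$
I:=\int_{\{\psi>0\}}\frac{\psi'(y)^2}{\psi(y)}\,dy<\infty. \tag{3.5}
$$

Put $\ell:=\psi'/\psi$ where $\psi>0$, and $\ell:=0$ elsewhere. The zeros of $\psi$ are minima, so $\psi'=\ell\psi$ everywhere. We have $\mathbb E\,\ell(\varepsilon)^2=I$. In particular $\psi'$ is integrable along with $\psi$, and so $\mathbb E\,\ell(\varepsilon)=\int\psi'=0$.

An estimator $T$ is any measurable function of the data with values in $L^2$. The following lemma is Assouad's argument, carried out directly in our model.

**Lemma 3.1.** *Assume (3.5). Let $v_1,\dots,v_m$ be bounded orthonormal functions, and let $a_1,\dots,a_m>0$ satisfy*

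$$
2a_k\sqrt{nI}\,\|K_\alpha v_k\|\le1. \tag{3.6}
$$

*Then every estimator $T$ has $\mathbb E\|T-f\|^2\ge\frac12\sum_{k=1}^ma_k^2$ for at least one of the $2^m$ inputs $f=\sum_{k=1}^m\pm a_kv_k$.*

**Proof.** Fix $k$ and all the signs except the $k$th. Let $g_t$ be the output $K_\alpha f$ when the $k$th coefficient is replaced by $t$. The sample then has density $p_t:=\prod_{i=1}^n\psi(y_i-g_t(x_i))$ on $([0,1]\times\mathbb R)^n$. By the product rule,

$$
\int|\partial_tp_t|=\mathbb E\Big|\sum_{i=1}^n\ell(\varepsilon_i)(K_\alpha v_k)(X_i)\Big|\le\sqrt{nI}\,\|K_\alpha v_k\|, \tag{3.7}
$$

because the summands are independent with mean $0$ and variance $I\|K_\alpha v_k\|^2$.

Write $p_\pm:=p_{\pm a_k}$. Integrating (3.7) over $|t|\le a_k$ and using (3.6), we get $\int|p_+-p_-|\le1$, that is, $\int\min(p_+,p_-)\ge\frac12$. For $T_k:=\langle T,v_k\rangle$ we always have $(T_k-a_k)^2+(T_k+a_k)^2\ge2a_k^2$. Hence

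$$
\frac12\int(T_k-a_k)^2p_++\frac12\int(T_k+a_k)^2p_-\ge a_k^2\int\min(p_+,p_-)\ge\frac{a_k^2}2. \tag{3.8}
$$

The $2^m$ inputs fall into pairs of this kind, so the average of $\mathbb E\langle T-f,v_k\rangle^2$ over all of them is at least $a_k^2/2$. Sum over $k$ and apply Bessel's inequality. ∎

**Theorem 3.2.** *In model (2.2), under (3.1) and (3.5), we have for all $n\in\mathbb N$*

$$
\inf_T\sup_{f\in\mathcal F_\lambda}\mathbb E\|T-f\|^2\ge c\sum_{k=1}^\infty\frac{k^{-2\nu}}{nk^{-2(1+\nu-\alpha)}+1}. \tag{3.9}
$$

*The right side is at least a positive constant times $\rho_n$. Consequently the estimator (3.2) with $N\asymp N_n$ attains the minimax rate.*

**Proof.** Take $v_k=e_k$ and $a_k:=\delta\,(k^{2\nu}+nk^{2\alpha-2})^{-1/2}$, so that

$$
a_k\le\delta k^{-\nu},\qquad a_k\sqrt n\le\delta k^{1-\alpha}.
$$

Choose $\delta>0$ small enough, independently of $n$ and $k$. Then the first inequality places all the inputs of Lemma 3.1 in $\mathcal F_\lambda$, and the second, together with (2.6), gives (3.6). Since $a_k^2/\delta^2$ is the $k$th term of the series in (3.9), that bound follows from the lemma on letting $m\to\infty$.

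For $k\ge N_n$ the denominators in (3.9) are at most $2$. The series is therefore at least $\frac12\sum_{k\ge N_n}k^{-2\nu}\ge cN_n^{1-2\nu}=c\rho_n$. ∎

**Remark 3.1.** For $\nu>1$ these are Theorems 3.1 and 3.2 of [6], and (3.9) is [6, (3.15)]. In the text of [6] available to us, the exponents displayed in Theorem 3.1 do not involve $\nu$, evidently through a misprint. Those in (3.3) result from balancing [6, (3.13)] and agree with the choice of $N$ in [6, Theorem 3.2].

**Remark 3.2.** It matters even for $\nu>1$ that (2.3) holds on all of $L^2$. The coefficient formula in [6] is derived for continuously differentiable inputs, but $\mathcal F_\lambda$ may contain others. For $1<\nu\le3/2$, the function $\sum\lambda_ke_k$ is not in $C^1([0,1])$, since Bessel's inequality for its derivative would give $\sum k^2\lambda_k^2<\infty$.

**Remark 3.3.** The functions in (3.1) are odd about $1/2$, but the proofs do not use this. They apply as well to the complete system $\sqrt2\sin\pi kx$, with $\pi k$ in place of $2\pi k$, if the class and the estimator are defined in terms of that system.

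## 4. ERROR RATES WHEN WAVELETS ARE USED

A change of variable also settles the wavelet case, because all the weights are dilates and translates of one function. This is the observation behind the vaguelettes of Donoho [3]. In view of [3] and [8], we claim no priority for the rates in this section.

Let $\varphi$ vanish outside $[0,L]$, where $L\in\mathbb N$, and have orthonormal integer translates. We consider two cases:

(a) $\varphi\in C^1(\mathbb R)$ and $0<\alpha<1$;

(b) $\varphi=1_{[0,1)}$, $L=1$, and $1/2<\alpha<1$.

For integers $M\ge0$ and $0\le k\le2^M-L$, put $\varphi_{M,k}(x):=2^{M/2}\varphi(2^Mx-k)$. Let $P_M$ be the orthogonal projection onto the span of these functions, and define

$$
u_{M,k}:=-DK_{1-\alpha}^*\varphi_{M,k},\qquad
\tilde f_M:=\sum_k\Big\{\frac1n\sum_{i=1}^nY_iu_{M,k}(X_i)\Big\}\varphi_{M,k}. \tag{4.1}
$$

In case (a), differentiating $\int_0^\infty t^{\alpha-1}\varphi_{M,k}(x+t)\,dt$ under the integral sign shows that $u_{M,k}=-K_{1-\alpha}^*D\varphi_{M,k}$. Thus (4.1) covers both estimators in [6, (4.3) and (4.22)].

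**Theorem 4.1.** *In cases (a) and (b), for every bounded input $f$,*

$$
\mathbb E\|\tilde f_M-f\|^2\le C(\|f\|_\infty^2+\sigma^2)\frac{2^{(3-2\alpha)M}}n+\|f-P_Mf\|^2. \tag{4.2}
$$

*In particular, if*

$$
\|f-P_Mf\|=O(2^{-rM}) \tag{4.3}
$$

*for some $r>0$, and $2^M\asymp n^{1/(3-2\alpha+2r)}$, then the MISE is $O(n^{-2r/(3-2\alpha+2r)})$.*

**Proof.** We first check that $K_\alpha^*u_{M,k}=\varphi_{M,k}$, so that the coefficients are estimated without bias. In case (a) this is Theorem 2.1. In case (b), let $w_z(x):=(z-x)^{\alpha-1}/\Gamma(1-\alpha)$ for $x<z$, and $w_z(x):=0$ otherwise. This function is locally square integrable because $\alpha>1/2$. For $0\le z\le1$, direct integration gives $-DK_{1-\alpha}^*1_{[0,z)}=w_z$ almost everywhere on $[0,1]$, and (2.4) says that $K_\alpha^*w_z=1_{[0,z)}$. The claim follows by taking differences.

Next define, on the whole line,

$$
U(x):=-\frac1{\Gamma(1-\alpha)}\frac d{dx}\int_x^\infty\varphi(y)(y-x)^{\alpha-1}\,dy.
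$$

This function is continuous in case (a) and equals $w_1-w_0$ almost everywhere in case (b). It vanishes for $x>L$. For $x\le-1$, differentiation of the kernel gives $|U(x)|\le C|x|^{\alpha-2}$. Hence $U\in L^2(\mathbb R)$. A change of variable yields

$$
u_{M,k}(x)=2^{(1-\alpha)M}\,2^{M/2}U(2^Mx-k),\qquad\text{so that}\quad\|u_{M,k}\|\le C2^{(1-\alpha)M}. \tag{4.4}
$$

There are at most $2^M$ coefficients, and each is estimated with variance at most $(\|K_\alpha f\|_\infty^2+\sigma^2)\|u_{M,k}\|^2/n$. This proves (4.2), and the rate follows by substitution. ∎

**Remark 4.1.** Condition (4.3) is the approximation bound used in [6, (4.5)]. For the Haar function and $f\in C^1([0,1])$ it holds with $r=1$, since $\|f-P_Mf\|\le2^{-M}\|f'\|_\infty$. Theorem 4.1 therefore contains [6, Theorems 4.1 and 4.2]. It also shows that the loss of rate suspected in [6] for smooth wavelets and $\alpha>1/2$ does not occur for bounded inputs satisfying (4.3).

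Lemma 3.1 supplies the corresponding lower bound. For $r\in\mathbb N$, let $\mathcal B_r$ consist of the $f\in C^r([0,1])$ with support in $(0,1)$ and $\|f^{(j)}\|_\infty\le1$ for $0\le j\le r$.

**Theorem 4.2.** *Under (3.5), for $0<\alpha<1$,*

$$
\inf_T\sup_{f\in\mathcal B_r}\mathbb E\|T-f\|^2\ge cn^{-2r/(3-2\alpha+2r)}. \tag{4.5}
$$

*Hence the estimator of Theorem 4.1 is rate optimal over any uniformly bounded class that contains $\mathcal B_r$ and on which (4.3) holds uniformly.*

**Proof.** Choose an infinitely differentiable $\chi$ with support in $(0,1)$, $\|\chi\|=1$, and $\int\chi=0$. The function $V(x):=\Gamma(\alpha)^{-1}\int_{-\infty}^x\chi(y)(x-y)^{-\alpha}dy$ is bounded and vanishes for $x<0$. Because $\int\chi=0$, it is $O(x^{-1-\alpha})$ as $x\to\infty$. Thus $V\in L^2(\mathbb R)$.

Let $m:=\lceil n^{1/(3-2\alpha+2r)}\rceil$ and $v_k(x):=\sqrt m\,\chi(mx-k+1)$ for $1\le k\le m$. These functions have unit norm and disjoint supports. Moreover $(K_\alpha v_k)(x)=m^{\alpha-1}\sqrt m\,V(mx-k+1)$, so $\|K_\alpha v_k\|\le Cm^{\alpha-1}$. Take $a_k:=\delta m^{-r-1/2}$. For small $\delta>0$, independent of $n$, condition (3.6) holds and all the inputs $\sum\pm a_kv_k$ lie in $\mathcal B_r$. Lemma 3.1 gives the lower bound $\delta^2m^{-2r}/2$, which implies (4.5). ∎
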